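\documentclass[11pt]{article}
\usepackage{libertine}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sw}{\operatorname{\mathsf{SW}}}
\newcommand{\vsw}{\operatorname{\mathsf{VSW}}}
\newcommand{\dist}{\operatorname{\mathsf{dist}}}
\newcommand{\fd}{\mathrm{Det}}
\newcommand{\fr}{\mathrm{Rand}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ones}{\mathbf{1}}

\title{\bf Simple Proofs for the Distortion of\\ Threshold Approval Multiwinner Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the election of $k$ out of $m$ candidates by voters who have unit-sum utilities, reveal only how these utilities compare with $t$ common thresholds, and evaluate committees by a normalized monotone symmetric norm. Latifian, Nilipour, and Voudouris proved that distortion $2(2m)^{1/t}$ is achievable deterministically, and distortion $2\min\{m^{1/(t+1)},m/k\}$ with randomization. We give a shorter proof of both guarantees, for the same rules and with the same constants. It rests on one inequality, obtained by writing the additive rounding error as an average of permuted copies of the voter's own utilities. We also recover all of their lower bounds, from one pigeonhole lemma and one family of indistinguishable utility functions. As a by-product, their tight bounds for best-representative utility (randomized for every $k$, and deterministic for $m-k=\Omega(m)$) extend to all norms in the model under which a vector with $k$ ones has length $O(1)$.
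\end{abstract}

\section{Introduction}
In a multiwinner election, a \emph{committee} of prescribed size is chosen on the basis of ballots that describe the preferences of the voters only approximately. The cost of this approximation is measured by the \emph{distortion}, the largest possible ratio between the optimal social welfare and the welfare that the voting rule delivers \citep{PR06,BCH15}. \emph{Threshold approvals} make the precision of a ballot adjustable. The rule announces $t$ utility levels, and each voter says which of them each candidate reaches.

\citet{LNV26} recently determined how quickly the distortion falls with $t$ for unit-sum utilities and committees of constant size. Their main result is a pair of upper bounds that hold for any committee size, and for any normalized monotone symmetric norm by which voters combine the utilities of the committee members. Although these bounds do not depend on the norm, their proof goes through a norm-dependent quantity, which appears in two separate estimates and cancels at the end. The accompanying lower bounds use different constructions according to the position of the last threshold, the size of the committee, and the use of randomness. In this paper, we show that \emph{both halves of the analysis have short, uniform proofs}.

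\subsection{Our Contribution}
Throughout, there are $m$ candidates, $k$ seats, and $t$ common thresholds. Utilities are unit-sum, and committees are evaluated by a normalized monotone symmetric norm. We write $L\in[1,k]$ for the norm of a $0/1$ vector with $k$ ones.

In Section~\ref{sec:upper}, we reprove the main result of \citet[Theorems~3.6 and~3.7]{LNV26}: their deterministic rule has distortion at most $2(2m)^{1/t}$, and their randomized rule has distortion at most $2\min\{m^{1/(t+1)},m/k\}$. The original proof splits a committee into high and low candidates for each voter, and bounds the low part in terms of $L$. It then compares the norm with the $\ell_1$ norm by averaging inside a committee, and relates $L$ to welfare by averaging again over committees. We replace these steps by one observation: \emph{the all-ones vector is $m$ times the average of the permutations of any unit-sum vector}. An additive error on the optimal committee is therefore bounded directly by a multiple of the welfare of a random committee. Neither $L$ nor the comparison of norms is needed.

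In Section~\ref{sec:lower}, we prove the lower bounds $((m-k)^{1/t}-k)/L$ for deterministic rules with $k<m$, and $m^{1/(t+1)}/(2(L+k))$ for randomized rules. The first is Theorem~4.3 of \citet{LNV26}, and the second is their Theorem~4.8 with $m-k$ improved to $m$. Instead of examining the ratios of consecutive thresholds, we lay down $t+1$ disjoint intervals in advance and pick one that the thresholds miss. A voter can then shift a reserve of utility between candidates without changing her ballot. The two theorems are two parameter choices in the resulting inequality.

In Section~\ref{sec:best}, we apply the same device to many voters. One instance gives the lower bounds $(m-k)^{1/t}/(12L)$ for deterministic rules with $k<m$, and $\frac1{14}\min\{m^{1/(t+1)}/L,m/k\}$ for randomized rules. For best-representative utility, where $L=1$, these imply the lower bounds in their Theorems~5.1, 5.2, and~5.4. The original proofs of these three theorems use six constructions and an induction over the thresholds, and treat only this one norm.

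\subsection{Related Work}
Distortion was introduced by \citet{PR06}; see \citet{AFSV21} for a survey. \citet{CNPS17} analyzed it for committees chosen from rankings under best-representative utility. Ballots that carry cardinal information have been studied through value queries \citep{ABFV21}, communication complexity \citep{MPSW19}, and approvals with a single threshold per voter \citep{BDG18,BNPS21}.

The closest work is that of \citet{LNV26}, which contains the only earlier proofs of these results that we know of. The model and both rules are theirs, and we keep their argument for the term $m/k$. The rules adapt the matching mechanisms of \citet{LV24}, and mixing an informed choice with a uniform one already appears in \citet{BCH15}. Averaging a symmetric convex function over permutations is a standard technique in the theory of majorization \citep{MOA11}. Our step is to apply it once, over all candidates, inside the rounding inequality.

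Our lower bounds also build on these two papers. Both hide a favorite among candidates with identical reports, and both show that a high last threshold makes deterministic distortion infinite. From \citet[Section~5]{LNV26} we also take the ideas of using one voter for every subset of a given size, and of flattening the utilities of voters whose favorite cannot be hidden. The case distinctions disappear because of our choice of intervals in Lemma~\ref{lem:gap}, and because the subsets in Lemma~\ref{lem:many} are drawn from a pool whose size depends on $k$. No result from these papers is used without proof.

\section{Model}\label{sec:model}

\subsection{Utilities and Elicitation Method}
There are $n$ voters and a set $\C$ of $m\ge2$ candidates. The \emph{utility function} of voter $i$ is a non-negative vector $u_i\in\mathbb{R}^{\C}$ whose coordinates sum to $1$. Given $t\ge1$ thresholds $1=\tau_0>\tau_1>\dots>\tau_t>0$, her \emph{report} states which of the inequalities $u_i(c)\ge\tau_j$ hold, for $c\in\C$ and $1\le j\le t$. Equivalently, she sorts the candidates into $t+1$ \emph{approval sets}, one for each of the utility ranges $[0,\tau_t),[\tau_t,\tau_{t-1}),\dots,[\tau_1,1]$.

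\subsection{Committee Welfare under Monotone Symmetric Norms}
Fix $1\le k\le m$. A \emph{committee} is a set $W$ of exactly $k$ candidates. For a vector $x$, let $x^W$ agree with $x$ on $W$ and vanish elsewhere. We fix a norm on $\mathbb{R}^{\C}$ with the following properties.
\begin{itemize}
\item {\bf Monotonicity.} If $0\le x\le y$ in every coordinate, then $\norm{x}\le\norm{y}$.
\item {\bf Symmetry.} We have $\norm{x\circ\pi}=\norm{x}$ for every permutation $\pi$ of $\C$.
\item {\bf Normalization.} Each standard basis vector $e_c$ has norm $1$.
\end{itemize}
Norms are convex, so $\norm{\E[X]}\le\E\norm{X}$ for any random vector $X$ with finitely many values.

Voter $i$ values $W$ at $\norm{u_i^W}$, and the \emph{social welfare} is $\sw(W)\coloneqq\sum_i\norm{u_i^W}$. The $\ell_1$ norm gives \emph{additive} utility, the $\ell_\infty$ norm gives \emph{best-representative} utility, and the sum of the $h$ largest absolute coordinates gives \emph{top-$h$} utility. Let $W^*$ be a committee of maximum welfare, and let $s^*\coloneqq\sw(W^*)>0$. The lower bounds involve $L\coloneqq\norm{\ones^W}$, where $\ones$ is the all-ones vector. This number is the same for all committees by symmetry. It lies in $[1,k]$, since $e_c\le\ones^W=\sum_{c'\in W}e_{c'}$ for $c\in W$.

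\subsection{Committee Rules and Distortion}
A \emph{rule} $f$ fixes the thresholds, receives the reports, and outputs a committee $W$, either deterministically or at random. Its \emph{distortion} $\dist(f)\in[1,\infty]$ is the supremum of $s^*/\E[\sw(W)]$ over all numbers of voters and all utility functions. For given reports, the \emph{inclusion probability} of a candidate $c$ is $\Pr[c\in W]$. These probabilities sum to $k$.

\section{Upper Bounds}\label{sec:upper}
We first prove an inequality that compares the optimum with two committees, one chosen from the reports and one chosen blindly. Each of the two guarantees then follows by choosing the spacing of the thresholds.

\subsection{Virtual Utilities and the Main Inequality}
Let $\delta>1$ and $\tau_j\coloneqq\delta^{-j}$. The \emph{virtual utility} $v_i(c)$ is the largest of $\tau_1,\dots,\tau_t,0$ that does not exceed $u_i(c)$, and can be read off the report. Either $u_i(c)<\tau_t$ or rounding loses a factor of at most $\delta$, so
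\begin{equation}\label{eq:round}
v_i(c)\le u_i(c)\le\delta\,v_i(c)+\tau_t.
\end{equation}
Let $D$ be a committee that maximizes the \emph{virtual welfare} $\vsw(W)\coloneqq\sum_i\norm{v_i^W}$, with ties broken in any fixed way. Let $R$ be a uniformly random committee.

\begin{lemma}\label{lem:main}
For all unit-sum utility functions, $\;s^*\le\delta\,\sw(D)+m\tau_t\,\E[\sw(R)]$.
\end{lemma}

\begin{proof}
Let $\pi$ be a uniformly random permutation of $\C$. Since $u_i$ sums to $1$, we have $\E[u_i(\pi(c))]=1/m$ for every $c$. The right-hand inequality of \eqref{eq:round} thus reads
\[
u_i\le\delta\,v_i+m\tau_t\,\E[u_i\circ\pi].
\]
Restrict both sides to $W^*$ and take norms. The vector $(u_i\circ\pi)^{W^*}$ is a permutation of $u_i^{\pi(W^*)}$, so monotonicity, convexity, and symmetry give
\[
\norm{u_i^{W^*}}\le\delta\,\norm{v_i^{W^*}}+m\tau_t\,\E\norm{u_i^{\pi(W^*)}}.
\]
Now sum over the voters. The claim follows because $\vsw(W^*)\le\vsw(D)\le\sw(D)$, and $\pi(W^*)$ is a uniformly random committee.
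\end{proof}

\subsection{Deterministic Rule}
The rule $\fd_\delta$ outputs $D$. We choose $\delta$ so that the last term in Lemma~\ref{lem:main} can be absorbed by the left-hand side.

\begin{theorem}\label{thm:det}
For any $t\ge1$, $1\le k\le m$, and normalized monotone symmetric norm, the choice $\delta=(2m)^{1/t}$ gives $\dist(\fd_\delta)\le2(2m)^{1/t}$.
\end{theorem}

\begin{proof}
Here $m\tau_t=1/2$. As $\E[\sw(R)]\le s^*$, Lemma~\ref{lem:main} yields $s^*\le\delta\,\sw(D)+s^*/2$, that is, $s^*\le2\delta\,\sw(D)$.
\end{proof}

\subsection{Randomized Rule}
The rule $\fr_\delta$ tosses a fair coin to decide between $D$ and $R$. This time, we choose $\delta$ so that the two coefficients in Lemma~\ref{lem:main} are equal.

\begin{theorem}\label{thm:rand}
For any $t\ge1$, $1\le k\le m$, and normalized monotone symmetric norm, the choice $\delta=m^{1/(t+1)}$ gives $\dist(\fr_\delta)\le2\min\{m^{1/(t+1)},m/k\}$.
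\end{theorem}

\begin{proof}
The expected welfare of the rule is $w=\frac12\sw(D)+\frac12\E[\sw(R)]$. Since $m\tau_t=\delta$, Lemma~\ref{lem:main} states that $s^*\le2\delta w$. Also, $u_i^{W^*}\le u_i=\frac mk\E[u_i^R]$. Taking norms and summing over the voters gives $s^*\le\frac mk\E[\sw(R)]\le\frac{2m}{k}w$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
From now on, the thresholds are arbitrary. We find a range of utilities that they fail to separate, and then build a voter who exploits it.

\subsection{Gaps and Reserves}
Call an interval \emph{free} if it contains none of $\tau_1,\dots,\tau_t$. If $(a,b]$ is free, then all utilities in the closed interval $[a,b]$ are reported alike. For $r\ge1$, we say that there is an \emph{$r$-gap at $a$} if $1/m\le a\le1/r$ and $(a,ra]$ is free. The upper bound on $a$ in part (ii) below is needed only in Section~\ref{sec:best}.

\begin{lemma}\label{lem:gap}
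Let $f$ be a rule with $t$ thresholds.
\begin{enumerate}
\item[(i)] There is an $r$-gap for $r=m^{1/(t+1)}$.
\item[(ii)] If $k<m$ and $f$ is deterministic with finite distortion, then for $r=(m-k)^{1/t}$ there is an $r$-gap at some $a\le(m-k)/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), one of the $t+1$ disjoint intervals $(r^j/m,r^{j+1}/m]$ with $0\le j\le t$ is free.

For (ii), let $d=m-k$. Suppose that $(0,1/d]$ is free, and let $W$ be the outcome for a single voter with uniform utilities. She submits the same report if her utility is $0$ on $W$ and $1/d$ elsewhere, which makes the distortion infinite. Hence, $(0,1/d]$ is not free.

Let $b=\min\{1/d,r/m\}\ge1/m$. If $(0,b]$ is free, then $b=r/m$, and $a=1/m$ works. Otherwise, at most $t-1$ thresholds exceed $b$, so one of the $t$ intervals $(br^j,br^{j+1}]$ with $0\le j<t$ is free. For this $j$, the value $a=br^j$ satisfies $ra\le br^t\le1$ and $a\le br^{t-1}\le d/m$.
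\end{proof}

Inside a gap, we can decide where to put part of the utility of a voter after seeing how the rule responds to her report.

\begin{lemma}\label{lem:reserve}
Suppose that there is an $r$-gap at $a$. Let $A$ be a set of $q\ge1$ candidates, and let $0\le z\le r-1$ satisfy $(q+z)a\le1$. There is a vector $x\in[0,a]^{\C}$, equal to $a$ on $A$, with the following properties.
\begin{enumerate}
\item[(i)] Adding to $x$ a \emph{reserve} of $za$, divided in any way among the members of $A$, gives a unit-sum utility function whose report does not depend on the division.
\item[(ii)] If the whole reserve goes to $c\in A$, then each committee containing $c$ is worth at least $(1+z)a$ to the voter. A random committee containing $c$ with probability $p$ is worth at most $(L+pz)a$ in expectation.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $qa\le1-za\le ma$, we can choose the coordinates outside $A$ in $[0,a]$ so that $x$ sums to $1-za$. However the reserve is divided, the utilities on $A$ stay in $[a,ra]$, which proves (i). For (ii), let $u=x+za\,e_c$. If $c\in W$, then $(1+z)a\,e_c\le u^W\le a\ones^W+za\,e_c$. If $c\notin W$, then $u^W\le a\ones^W$. Taking norms proves both bounds.
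\end{proof}

For the rest of this section, one voter suffices. Given an $r$-gap at $a$ and an integer $1\le q\le r$, take any set $A$ of $q$ candidates; this is possible because $r\le1/a\le m$. Apply Lemma~\ref{lem:reserve} with $z=r-q$, and run $f$ on the resulting report. Give the reserve to a member of $A$ with the smallest inclusion probability, say $p$. Then $p\le k/q$, and
\begin{equation}\label{eq:one}
\dist(f)\ge\frac{r-q+1}{L+p\,(r-q)}.
\end{equation}

\subsection{Deterministic Rules}
A deterministic rule must leave out one of any $k+1$ candidates, which suggests the choice of $q$.

\begin{theorem}\label{thm:det-lower}
For $1\le k<m$ and any normalized monotone symmetric norm, every deterministic rule $f$ with $t$ thresholds satisfies
\[
\dist(f)\ge\max\left\{1,\frac{(m-k)^{1/t}-k}{L}\right\}.
\]
\end{theorem}

\begin{proof}
Let $r=(m-k)^{1/t}$. There is nothing to prove if $r<k+1$ or the distortion is infinite. Otherwise, Lemma~\ref{lem:gap}(ii) provides an $r$-gap, and \eqref{eq:one} holds with $q=k+1$ and $p=0$.
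\end{proof}

\subsection{Randomized Rules}
Against a randomized rule, we balance the size of $A$ with the size of the reserve.

\begin{theorem}\label{thm:rand-lower}
For $1\le k\le m$ and any normalized monotone symmetric norm, every randomized rule $f$ with $t$ thresholds satisfies
\[
\dist(f)\ge\max\left\{1,\frac{m^{1/(t+1)}}{2(L+k)}\right\}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:gap}(i) provides an $r$-gap for $r=m^{1/(t+1)}$. Use \eqref{eq:one} with $q=\lceil r/2\rceil\le r$. The numerator is at least $r/2$, and $p\,(r-q)\le pq\le k$.
\end{proof}

These bounds match those of Section~\ref{sec:upper} when the number of seats is constant.

\begin{corollary}
For fixed $k$, $m\ge2k$, and any normalized monotone symmetric norm, the best distortion achievable with $t$ thresholds is $\Theta(m^{1/t})$ for deterministic rules and $\Theta(m^{1/(t+1)})$ for randomized rules.
\end{corollary}

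\begin{proof}
As $L\le k$, Theorem~\ref{thm:det-lower} gives $2k\dist(f)\ge(m-k)^{1/t}\ge m^{1/t}/2$ for deterministic rules, and Theorem~\ref{thm:rand-lower} gives $4k\dist(f)\ge m^{1/(t+1)}$ for randomized rules. The upper bounds are Theorems~\ref{thm:det} and~\ref{thm:rand}.
\end{proof}

\section{Best-Representative Utility and Beyond}\label{sec:best}
A large committee can contain the whole set $A$ of a single voter. To obtain strong bounds for growing $k$, we let many voters compete for the seats. The instance is the same for deterministic and randomized rules, and for all norms.

\begin{lemma}\label{lem:many}
If the thresholds of a rule $f$ have an $r$-gap at $a$, then $\dist(f)\ge\frac1{14}\min\{r/L,m/k\}$. If, in addition, $f$ is deterministic and $a\le(m-k)/m$, then $\dist(f)\ge r/(12L)$.
\end{lemma}

\begin{proof}
Both claims are trivial for $r<2$, so let $r\ge2$. Set
\[
z=\frac r2-1,\qquad q=\left\lceil\frac1{2a}\right\rceil,\qquad M=\min\{m,2kq\},\qquad y=\left\lceil\frac M{2q}\right\rceil\le k.
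\]
Then $q\ge r/2>z$ and $(q+z)a\le(1+ra)/2\le1$. In particular, $q\le1/a\le m$, and so $q\le M$. Fix a pool of $M$ candidates. For every $q$-element subset $A$ of the pool, create one voter as in Lemma~\ref{lem:reserve}. This determines the reports, and hence the inclusion probabilities. Let $Y$ consist of $y$ members of the pool with the smallest inclusion probabilities, and let $p$ be the largest inclusion probability in $Y$.

A voter whose set $A$ meets $Y$ gives her reserve to one member of $A\cap Y$. The fraction of such voters is
\[
\varphi=1-\binom{M-y}{q}\Big/\binom Mq\ge1-\left(1-\frac yM\right)^q\ge1-e^{-1/2}>\frac13.
\]
Every other voter divides her reserve equally over $A$. She then values each candidate at no more than $a+za/q\le2a$, and each committee at no more than $2aL$. By Lemma~\ref{lem:reserve}(ii), the expected welfare of $f$ is at most $n(2L+\varphi pr/2)a$, while a committee containing $Y$ has welfare at least $n\varphi ra/2$. Therefore,
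\begin{equation}\label{eq:many}
\frac1{\dist(f)}\le\frac{4L}{\varphi r}+p\le\frac{12L}{r}+p.
\end{equation}

It remains to bound $p$. At least $M-y+1\ge M/2$ candidates have inclusion probability at least $p$, so
\[
p\le\frac{2k}M=\max\left\{\frac{2k}m,\frac1q\right\}\le2\max\left\{\frac km,\frac Lr\right\}.
\]
Together with \eqref{eq:many}, this proves the first claim. For the second, note that $y\le M-k$: if $M=2kq$, then $y=k$, and if $M=m$, then $y\le\lceil ma\rceil\le m-k$. A deterministic rule leaves out at least $M-k$ members of the pool, so $p=0$ in \eqref{eq:many}.
\end{proof}

\subsection{Deterministic Rules}
One bound now covers both small and large committees.

\begin{theorem}\label{thm:det-many}
For $1\le k<m$ and any normalized monotone symmetric norm, every deterministic rule $f$ with $t$ thresholds satisfies $\dist(f)\ge(m-k)^{1/t}/(12L)$.
\end{theorem}

\begin{proof}
If the distortion is finite, apply the second claim of Lemma~\ref{lem:many} to the gap from Lemma~\ref{lem:gap}(ii).
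\end{proof}

\subsection{Randomized Rules}
For randomized rules, the lower bound has the same two terms as Theorem~\ref{thm:rand}.

\begin{theorem}\label{thm:rand-many}
For $1\le k\le m$ and any normalized monotone symmetric norm, every randomized rule $f$ with $t$ thresholds satisfies $\dist(f)\ge\frac1{14}\min\{m^{1/(t+1)}/L,m/k\}$.
\end{theorem}

\begin{proof}
Apply the first claim of Lemma~\ref{lem:many} to the gap from Lemma~\ref{lem:gap}(i).
\end{proof}

Best-representative utility has $L=1$, and top-$h$ utility has $L\le h$. Comparing the last two theorems with Theorems~\ref{thm:det} and~\ref{thm:rand} gives the following.

\begin{corollary}
Consider a normalized monotone symmetric norm with $L=O(1)$, such as best-representative utility or top-$h$ utility for fixed $h$. With $t$ thresholds, the best randomized distortion is $\Theta(\min\{m^{1/(t+1)},m/k\})$ for every $k$, and the best deterministic distortion is $\Theta(m^{1/t})$ whenever $m-k=\Omega(m)$.
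\end{corollary}

\section{Conclusion and Open Problems}
We gave short proofs of the distortion bounds of \citet{LNV26} for unit-sum threshold approval elections. The upper bounds come from averaging one rounding inequality over a random permutation. The lower bounds come from moving a reserve of utility inside an interval that contains no threshold, and are tight for a wider class of norms than was previously shown.

Two questions of \citet{LNV26} about the optimal distortion are not settled by these arguments. When $L$ grows with $k$, as it does for additive utility, Theorems~\ref{thm:det-many} and~\ref{thm:rand-many} lose a factor of up to $L$, and we do not know the correct dependence on the norm. When $1\le m-k=o(m)$, the deterministic bounds need not match even for best-representative utility.

\subsubsection*{AI Use Disclosure}
This manuscript, including its proofs, was written by an AI system (Claude).

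\end{document}
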